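# An Integral Test for Locating a Change Point from the Sorted Responses of a Random Design

Claude

*Autonomous unpublished manuscript*

**Abstract** A jump is added to a fixed, known background function, and $n=2^J$ noisy responses are observed in the order of an unobserved uniform random design. For i.i.d. noise with finite variance and a bounded density, we determine which rates of location are possible. Let $D_J\ge1$ be nondecreasing. If $\sum D_J^{-2}=\infty$, then for every square integrable background, every estimator fails to attain the rate $D_J/n$ at almost every location. If $\sum D_J^{-2}<\infty$, then an arbitrarily small continuous background makes this rate attainable at almost every location. In particular the rate $1/n$ is impossible, and $(\log n)^\delta/n$ is possible if and only if $\delta>1/2$. Under Cramér's condition the latter rates can be attained at every location. The lower bound rests on an exact formula for mutual information in terms of the interleaving of two samples.

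**Keywords** random design; change point; concomitants; mutual information; lower bound; rate of convergence.

**MR(2000) Subject Classification** 62G08; 62G20; 62G30

## 1. Introduction

Wavelet methods for regression are designed for equispaced data. A common way to use them under a random design is to sort the responses by the covariate and then discard the covariate. The location of a jump, however, is a point on the scale of the covariate. It is therefore natural to ask how much of it can be recovered from the sorted responses.

Several neighbouring problems are well understood. Wang [1] located jumps by wavelets under a fixed design, at the rate $1/n$ up to a logarithmic factor; Raimondo [2] found the minimax rates for jumps and cusps; Seijo and Sen [3] studied estimators with rate $1/n$ under an observed random design; Cai and Brown [4] justified treating a uniform design as equispaced when a sufficiently smooth curve is estimated; Kumar [5] recovered bandlimited functions from ordered samples at unknown locations, with error of order $n^{-1/2}$. Zhao, Tian and Xia [6, Theorem 4 and Remark 2] state that a Haar wavelet estimator computed from the sorted responses locates a jump at the rate $(\log n)^\delta/n$, $1<\delta<2$.

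That statement cannot hold for the piecewise smooth functions of [6], because the order statistics fluctuate on the scale $n^{-1/2}$ (see Section 5). This elementary obstruction does not settle the question. A rough regression function can act as a ruler, so that the responses themselves reveal where they were taken. We allow the most favourable background, make it known to the statistician, and require only that it does not change with $n$. For a uniform design, $n=2^J$ and noise with a bounded density, we show that a rate $D_J/n$ with $D_J\ge1$ nondecreasing is possible at almost every location exactly when $\sum D_J^{-2}<\infty$. So the exponent $\delta$ of [6] can be realized, and lowered to any number above $1/2$, but not to $1/2$. We know of no earlier lower bound of this kind, nor of an earlier estimator that improves on $n^{-1/2}$ from noisy sorted responses.

The lower bound treats all sample sizes together. Accurate location at one sample size uses up a definite part of the mutual information between covariate and response, and that information is finite. A related splitting of entropy into subsamples and their interlacement appears in Maga's work on permutons [7]. We also use Khas'minskii's moment argument [8]. The estimator adapts the scale-by-scale phase estimation of Kitaev [9] and Higgins et al. [10].

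Section 2 gives the model. Section 3 proves the lower bound, and Section 4 constructs backgrounds and estimators that match it. Section 5 treats Hölder backgrounds, and Section 6 concludes.

## 2. Model and assumptions

Let
$$Y_i=f(X_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad f=g+u,\qquad n=2^J. \tag{1}$$
The *background* $g$ is known and does not depend on $n$. The function $u$ belongs to the class $\mathcal U(\theta)$ of functions that are Lipschitz on $[0,\theta]$ and on $(\theta,1]$ and satisfy $\Delta=u(\theta+)-u(\theta)\ne0$. Here $0<\theta<1$.

Sorting by the covariate gives $Y_{[i]}=f(X_{(i)})+e_i$. A *sorted estimator* is a measurable function of $(Y_{[1]},\dots,Y_{[n]})$. Put $K=\#\{i:X_i\le\theta\}$.

In the lower bounds we take $u=\Delta1_{\{x>\theta\}}$ with $\Delta$ known, and write $P_\theta$ for the law of the sorted responses. In the upper bounds $u$ is unknown. Assumption (A) below holds throughout, and the other two are used only where stated.

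(A): The $X_i$ are i.i.d. $U[0,1]$. The $\varepsilon_i$ are i.i.d. with mean 0 and variance 1, and are independent of the $X_i$.

(B): $\varepsilon_1$ has a bounded density $p$.

(C): $Ee^{t|\varepsilon_1|}<\infty$ for some $t>0$.

Write $\mathrm{KL}$ for relative entropy and $\mathcal I(\cdot\,;\cdot)$ for mutual information. Set $Z_i=g(X_i)+\varepsilon_i$ and $\mathcal I(g)=\mathcal I(X_1;Z_1)$. Under (B), the Gaussian maximum entropy bound gives, for $g\in L^2[0,1]$,
$$\mathcal I(g)\le\tfrac12\log\{2\pi e\|p\|_\infty^2(1+\operatorname{Var}g(X_1))\}<\infty. \tag{2}$$
We write $|\cdot|$ for Lebesgue measure and $\Lambda(x)=(1-|x|)_+$. The constant $C$ may change from line to line.

## 3. Limits of estimation

### 3.1 Interleaving of two samples

Take two independent samples $A$ and $B$ of $n$ pairs $(X_i,Z_i)$ each. Let $\mathbf Z^A$ and $\mathbf Z^B$ be their sorted response vectors. Let $K_A(x)$ and $K_B(x)$ count their design points in $[0,x]$. As $x$ increases, $(K_A(x),K_B(x))$ traces a lattice path $\Pi$ from $(0,0)$ to $(n,n)$. By exchangeability, $\Pi$ has the uniform law $U$ on such paths, and it is independent of the sorted merged sample. Put
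$$\mathcal I_n=\mathcal I\big(\Pi;(\mathbf Z^A,\mathbf Z^B)\big).$$

**Lemma 1** *If $\mathcal I(g)<\infty$, then*
$$\sum_{J\ge0}2^{-J-1}\,\mathcal I_{2^J}=\mathcal I(g). \tag{3}$$

**Proof** Let $Q$ be the law of $Z_1$, let $Q_n$ be the law of $\mathbf Z^A$, and put $\mathcal K_n=\mathrm{KL}(Q_n\|Q^{\otimes n})$. Sorting $n$ i.i.d. pairs with independent coordinates produces responses with law $Q^{\otimes n}$. The data processing inequality therefore gives $\mathcal K_n\le n\mathcal I(g)$. Also $\mathcal K_1=0$.

Splitting the merged responses according to $\Pi$ is a bijection onto the triples $(\mathbf Z^A,\mathbf Z^B,\Pi)$. It carries $Q_{2n}\otimes U$ to the law of this triple, and $Q^{\otimes2n}\otimes U$ to $Q^{\otimes n}\otimes Q^{\otimes n}\otimes U$. Since $\mathbf Z^A$ and $\mathbf Z^B$ are independent, the chain rule gives
$$\mathcal K_{2n}=2\mathcal K_n+\mathcal I_n .$$
The series in (3) thus telescopes to $\lim_J2^{-J}\mathcal K_{2^J}\le\mathcal I(g)$.

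Conversely, let $R$ be the rank of $X_1$. Since $Q^{\otimes n}$ is a product measure,
$$\mathcal K_n\ge\sum_i\mathrm{KL}(\text{law of }Z_{[i]}\,\|\,Q)=n\,\mathcal I(R/n;Z_1).$$
As $R/n\to X_1$ in probability, lower semicontinuity of mutual information completes the proof. □

The next lemma shows that a uniform path cannot stay long in a thin set.

**Lemma 2** *Let $S\subset\mathbb Z^2$ have at most $W$ points with any given first coordinate, and let $V$ be the number of vertices of $\Pi$ in $S$. For every integer $L\ge1$,*
$$\log E_U\exp\frac{V}{4W\sqrt L}\le\frac{2n}{L}+\log(4\sqrt n).$$

**Proof** First let the steps be independent and equally likely to be $(1,0)$ or $(0,1)$. Since $\binom ti2^{-t}\le(t+1)^{-1/2}$, the walk visits a given point $i$ columns ahead with probability at most $(i+1)^{-1/2}$. Let $V'$ count the visits to $S$ among $L$ consecutive vertices. From any starting point, $EV'\le2W\sqrt L$.

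Ordering the visit times and applying the Markov property gives $E(V')^m\le m!\,(2W\sqrt L)^m$. Hence $E\exp\{V'/(4W\sqrt L)\}\le2$. The $2n+1$ vertices split into at most $2n/L+1$ such blocks. Finally, $U$ is the law of this walk conditioned to end at $(n,n)$, an event of probability at least $1/(2\sqrt n)$. □

### 3.2 The lower bound

**Theorem 1** *Let $\mathcal I(g)<\infty$. For any sorted estimators $\hat\theta_n$ and any numbers $D_J\ge1$, put*
$$q_J=\int_0^1P_\theta\{n|\hat\theta_n-\theta|\le D_J\}^2\,d\theta .$$
*Then, with an absolute constant $C$,*
$$\sum_J\frac{q_J^6}{D_J^2}\le C\,(1+\mathcal I(g)). \tag{4}$$
*If $\sum D_J^{-2}=\infty$, then for almost every $\theta$,*
$$\liminf_{J\to\infty}P_\theta\{n|\hat\theta_n-\theta|\le MD_J\}=0\quad\text{for all }M>0. \tag{5}$$

**Proof** Fix $J$ with $q=q_J>0$, and write $D=D_J$ and $r=D/n$. We use the estimator to build, from $\mathbf Z^A$ and $\mathbf Z^B$ alone, a thin set that $\Pi$ visits often.

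For $0\le k\le n$, let $\vartheta_A(k)$ be the value of $\hat\theta_n$ on the vector $(Z^A_{[i]}+\Delta1_{\{i>k\}})_{i\le n}$. Define $\vartheta_B$ in the same way. For fixed $\theta$, the variables $\vartheta_A(K_A(\theta))$ and $\vartheta_B(K_B(\theta))$ are independent, and each has the law of $\hat\theta_n$ under $P_\theta$. So the set of $\theta$ for which both lie within $r$ of $\theta$ has expected measure $q$.

Partition $\mathbb R$ into cells of length $r$. Call a cell *crowded* if it contains $\vartheta_B(l)$ for more than $12D/q$ values of $l$. The points within distance $r$ of a crowded cell have measure at most $3r(n+1)q/(12D)\le q/2$. Define
$$S=\{(k,l):|\vartheta_A(k)-\vartheta_B(l)|\le2r,\ \text{the cell of }\vartheta_B(l)\text{ is not crowded}\}.$$
An interval of length $4r$ meets at most five cells, so Lemma 2 applies with $W=60D/q$. By construction,
$$E\,\big|\{\theta:(K_A(\theta),K_B(\theta))\in S\}\big|\ge q/2 .$$

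Let $d_0,\dots,d_{2n}$ be the spacings of the merged design. The last measure equals $\sum_td_t1\{\text{vertex }t\text{ of }\Pi\text{ lies in }S\}$. Since $E\sum d_t^2=1/(n+1)$, the Cauchy–Schwarz inequality gives $EV\ge nq^2/4$.

Now use the entropy inequality $\mathrm{KL}(P\|U)\ge E_P\varphi-\log E_Ue^\varphi$, with $P$ the conditional law of $\Pi$ given $(\mathbf Z^A,\mathbf Z^B)$ and $\varphi=V/(4W\sqrt L)$. Average, and put $x=q^3/(960D)$. By Lemma 2,
$$\mathcal I_n\ge\frac{nx}{\sqrt L}-\frac{2n}{L}-\log(4\sqrt n).$$
Choose $L=\lceil16/x^2\rceil\le25/x^2$. Then
$$\mathcal I_n\ge\tfrac{3}{40}\,nx^2-\log(4\sqrt n).$$
Dividing by $2n$, summing over $J$ and using Lemma 1 proves (4).

Suppose $\sum D_J^{-2}=\infty$. For a positive integer $M$, apply (4) to the sequence $MD_J$. The corresponding $q_J$ must satisfy $\liminf q_J=0$, and Fatou's lemma gives (5). □

**Remark 1** Finite information is essential. Let $\varepsilon_1=\pm1$, $g(x)=x/4$ and $\Delta=1/2$. Each response then determines its design point and the side of $\theta$ on which it lies, so the rate $1/n$ is attained.

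## 4. Estimation of change points

### 4.1 The index and the phase

The index of the jump is found by a standard cumulative sum argument.

**Lemma 3** *If $g$ is continuous and $u\in\mathcal U(\theta)$, there is a sorted estimator $\hat K$, not depending on $f$, with $\hat K-K=O_P(1)$.*

**Proof** Put $\ell=\lfloor n^{2/3}\rfloor$ and $\bar Y(i)=\ell^{-1}\sum_{r=1}^\ell Y_{[i+r]}$. By Kolmogorov's inequality and the Glivenko–Cantelli theorem, uniformly in $\ell\le i\le n-\ell$,
$$\bar Y(i)-\bar Y(i-\ell)=\Delta\,\Lambda((i-K)/\ell)+o_P(1).$$
A maximizer $\tilde K$ of the absolute value of the left side thus satisfies $\tilde K-K=o_P(\ell)$. Hence $\hat f_-=\bar Y(\tilde K-2\ell)$ and $\hat f_+=\bar Y(\tilde K+\ell)$ are consistent for $f(\theta)$ and $f(\theta+)$. Let $\hat K$ minimize
$$(\hat f_+-\hat f_-)\sum_{r\le i}\{Y_{[r]}-(\hat f_++\hat f_-)/2\}$$
over $|i-\tilde K|\le\ell$.

Outside an event of probability $o(1)$, the equality $|\hat K-K|=s\ge1$ forces the average of the $s$ errors adjacent to $K$ on one side to have modulus at least $|\Delta|/4$. The errors are i.i.d. and independent of $K$, so the strong law gives the result. □

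We next convert the index into a location. Call $(a_k)_{k\ge1}$ *admissible* if $0<a_k\le1$, $a_k\to0$, and $2^{-\gamma}a_k\le a_{k+1}\le a_k$ for some $\gamma\in(0,1)$. Put
$$\lambda_k=2^{-k},\qquad\xi_k=2\pi/\lambda_k,\qquad h_k=\lambda_k\lceil1/a_k\rceil .$$
Then $\lambda_k\le a_kh_k\le2\lambda_k$ and $h_k\to0$.

A *$k$-window* is an interval $T=[\theta,\theta+m\lambda_k]$ with $m$ an integer and $0\le|T|\le h_k$. Write $c_k(\varphi)=\int_T\varphi(x)e^{-\mathrm i\xi_kx}dx$. All bounds on $c_k$ below are uniform over $k$-windows. Let $T'$ be the union of the first halves of the $m$ periods. Pairing $x$ with $x+\lambda_k/2$ gives
$$|c_k(\varphi)|\le\int_{T'}|\varphi(x+\lambda_k/2)-\varphi(x)|\,dx\le\lambda_k\operatorname{TV}(\varphi), \tag{6}$$
where TV is the total variation on the interior of $T$. In particular $c_k(\varphi)=o(\lambda_k)$ if $\varphi$ is Lipschitz or belongs to $\mathcal U(\theta)$.

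**Lemma 4** *For admissible $(a_k)$, we have $c_k(\cos\xi_lx)=0$ for $l>k$, and*
$$c_k\Big(\sum_{l\le k}a_l\cos\xi_lx\Big)=\tfrac12a_k|T|+o(\lambda_k).$$

**Proof** The terms with $l\ge k$ are evaluated by orthogonality. For $l<k$, direct integration gives $|c_k(\cos\xi_lx)|\le C\lambda_k\min(1,h_k/\lambda_l)$. Take $\gamma<\gamma'<1$. These terms contribute at most
$$C\lambda_k\sum_{r\ge1}2^{\gamma r}a_k(2^{-r}/a_k)^{\gamma'}=O(\lambda_ka_k^{1-\gamma'}).\qquad\square$$

**Lemma 5** *Let $(a_k)$ be admissible and put $k_1=\max\{k:n\lambda_ka_k\ge1\}$. There is a sorted estimator $\tilde\theta$, depending only on $(a_k)$, with the following property. If $g$ is continuous and, for some $\beta>0$,*
$$c_k(g)=\beta a_k|T|+o(\lambda_k), \tag{7}$$
*then $\tilde\theta-\theta=O_P(\lambda_{k_1})$ for every $u\in\mathcal U(\theta)$.*

**Proof** By (6), condition (7) also holds for $f$. Put $k_0=\lfloor J/3\rfloor$, and note that $J/2-O(1)\le k_1\le J$. For $k_0<k\le k_1$ let
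$$N=nh_k,\qquad z=e^{-\mathrm i\xi_k/n},\qquad \Psi_k(j)=\frac1N\sum_{i=1}^NY_{[j+i]}z^i .$$
Start from $t_{k_0}=\hat K/n$. Let $t_k$ be a solution of $e^{\mathrm i\xi_kt}=\Psi_k(\hat K)/|\Psi_k(\hat K)|$ nearest to $t_{k-1}$, and put $\tilde\theta=t_{k_1}$. (If the right side is undefined, put $t_k=t_{k-1}$.)

Fix $M$. With probability tending to 1, the statistics $\Psi_k(K+j)$ with $|j|\le M$ involve only design points within $\rho=2\max_{k\ge k_0}h_k\to0$ of $\theta$. On that interval the design is within total variation distance $2\rho$ of a Poisson process of rate $n$, by the Poisson approximation to the binomial law. We therefore compute with a Poisson design on $\mathbb R$, extending $f$ by zero.

Write $s_k=n\lambda_ka_k\ge1$, and drop the subscript $k$ when convenient. We have
$$N^{-1/2}\le a\,s^{-1/2},\qquad \xi/n=2\pi a/s. \tag{8}$$
Let $\mathcal N(t)$ count the points in $(\theta,\theta+t]$. Put $\tilde{\mathcal N}(t)=\mathcal N(t)-nt$, and let $\tau$ be the time of the $N$-th point. Then
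$$N\Psi(K)=z\int_0^\tau f(\theta+t)z^{\mathcal N(t-)}d\mathcal N(t)+\sum_{i=1}^Ne_{K+i}z^i .$$
The noise sum and the integral against $d\tilde{\mathcal N}$ have second moments $O(N)$, and $E(n\tau-N)^2=N$. Hence, with an error of order $N^{-1/2}+\xi/n$ in $L^2$,
$$\Psi(K)\approx\frac1h\int_0^hf(\theta+t)z^{\mathcal N(t)}dt. \tag{9}$$

Set $F(t)=\int_t^hf(\theta+y)e^{-\mathrm i\xi y}dy$ and $\Phi(t)=z^{\mathcal N(t)}e^{\mathrm i\xi t}$. By (7) and the boundedness of $f$,
$$\sup_{[0,h]}|F|\le C/\xi,\qquad F(0)/h=\beta a\,e^{\mathrm i\xi\theta}(1+o(1)).$$
Integration by parts shows that the integral in (9) equals $F(0)+\int_0^hF\,d\Phi$, where
$$d\Phi=\Phi(t-)\big[(z-1)\,d\tilde{\mathcal N}+\{n(z-1)+\mathrm i\xi\}\,dt\big].$$
Here $|\Phi|=1$, $|z-1|\le\xi/n$ and $|n(z-1)+\mathrm i\xi|\le\xi^2/(2n)$. By the martingale isometry, $h^{-1}\int_0^h F\,d\Phi$ has $L^2$ norm at most $C(N^{-1/2}+\xi/n)$.

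Replacing $K$ by $K+j$ multiplies $\Psi$ by $z^{-j}$ and alters at most $2M$ summands. So (8) yields
$$E|\Psi_k(K+j)-F(0)/h|^2\le C_M\,a_k^2/s_k\qquad(|j|\le M).$$
Call level $k$ *good* if $|\Psi_k(K+j)-\beta a_ke^{\mathrm i\xi_k\theta}|\le\beta a_k/2$ for all $|j|\le M$. For large $n$, level $k$ fails to be good with probability at most $C_M/s_k\le C_M2^{k-k_1}$.

Suppose $|\hat K-K|\le M$. At a good level, the equation for $t_k$ has a solution within $\lambda_k/12$ of $\theta$. If $|t_{k-1}-\theta|\le\lambda_{k-1}/12$, that solution is $t_k$. This induction starts with probability tending to 1, because $\hat K/n-\theta=O_P(n^{-1/2})$. Moreover $|t_k-t_{k-1}|\le\lambda_k/2$ always. Thus, if all levels up to $k_1-r$ are good, then $|\tilde\theta-\theta|\le\lambda_{k_1-r}$. Therefore
$$P\{|\tilde\theta-\theta|>2^r\lambda_{k_1}\}\le P\{|\hat K-K|>M\}+C_M2^{-r}+o(1).$$
Choose first $M$ and then $r$ large. □

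### 4.2 The integral test

**Theorem 2** *Let $D_J\ge1$ be nondecreasing with $\sum D_J^{-2}<\infty$, and let $\eta>0$. There are a continuous $g$ with $\|g\|_\infty\le\eta$ and sorted estimators $\hat\theta_n$ such that, for almost every $\theta$ and every $u\in\mathcal U(\theta)$,*
$$\hat\theta_n-\theta=O_P(D_J/n).$$

**Proof** Put $a_k=\max_{1\le l\le k}(3/4)^{k-l}/D_l$. This sequence is admissible, $a_k\ge1/D_k$, and $\sum a_k^2<\infty$. If $k_1<J$, then $n\lambda_{k_1+1}<1/a_{k_1+1}\le D_J$. If $k_1=J$, then $\lambda_{k_1}=1/n$. In both cases $\lambda_{k_1}\le2D_J/n$. By Lemma 5, it suffices to construct a continuous $g$ satisfying (7) at almost every $\theta$. A positive constant factor then gives $\|g\|_\infty\le\eta$.

The series $\sum a_l\cos\xi_lx$ may be unbounded, so we truncate it blockwise. Split it into consecutive finite blocks $G_0,G_1,\dots$ with $\|G_m\|_2\le4^{-m}$ for $m\ge1$. Define
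$$g_m=\max\{-2^{-m},\min(G_m,2^{-m})\},\qquad R_m=G_m-g_m,\qquad g=\sum_mg_m .$$
The last series converges uniformly, so $g$ is continuous.

If all frequencies of $G_m$ exceed $\xi_k$, then $G_m$, $g_m$ and $R_m$ have period $\lambda_k/2$ and contribute nothing to $c_k$. Lemma 4 therefore gives
$$c_k(g)=\tfrac12a_k|T|+o(\lambda_k)-\sum_mc_k(R_m).$$

By Chebyshev's inequality, the set $O_M=\bigcup_{m\ge M}\{R_m\ne0\}$ has measure $O(4^{-M})$. By Lebesgue's density theorem, for almost every $\theta$ there is an $M$ such that $O_M$ has density zero at $\theta$. Fix such $\theta$ and $M$. The finitely many $R_m$ with $m<M$ are Lipschitz and contribute $o(\lambda_k)$.

Each $R_m$ is a 1-Lipschitz function of $G_m$. Hence
$$\sum_{m\ge M}|R_m(x+\lambda_k/2)-R_m(x)|\le\pi\sum_{l\le k}2^{l-k}a_l\le Ca_k .$$
The left side vanishes unless $x$ or $x+\lambda_k/2$ lies in $O_M$. By (6), these terms contribute at most $Ca_k|O_M\cap[\theta,\theta+h_k]|=o(a_kh_k)=o(\lambda_k)$. This proves (7). □

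Theorems 1 and 2 and inequality (2) give the announced characterization.

**Corollary** *Assume (A) and (B), and let $D_J\ge1$ be nondecreasing. The following are equivalent:*

*1) $\sum D_J^{-2}<\infty$;*

*2) for some $g\in L^2[0,1]$, some known $\Delta\ne0$ and some sorted estimators, $\hat\theta_n-\theta=O_P(D_J/n)$ under $P_\theta$ for a set of $\theta$ of positive measure;*

*3) for some continuous $g$ and some sorted estimators, the same rate holds for almost every $\theta$ and every $u\in\mathcal U(\theta)$.*

**Remark 2** The rate $(\log n)^{1/2}(\log\log n)^{\zeta}/n$ is thus possible exactly when $\zeta>1/2$. The whole loss comes from discarding the design, since $X_{(\hat K)}-\theta=O_P(1/n)$ for every continuous $g$.

### 4.3 Estimation at every location

For the rates considered in [6], and all those above the threshold, the exceptional null set can be removed.

**Theorem 3** *Assume (A) and (C), and let $\delta>1/2$ and $\eta>0$. There are a continuous $g$ with $\|g\|_\infty\le\eta$ and sorted estimators such that $\hat\theta_n-\theta=O_P((\log n)^\delta/n)$ for every $\theta\in(0,1)$ and every $u\in\mathcal U(\theta)$.*

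**Proof** We may assume $\delta\le1$. Write $2\delta=1+5\kappa$, so that $0<\kappa\le1/5$ and $3\kappa<\delta$. The background will consist of a cosine series, which gives a pilot estimate, and sparse marks, which refine it. A positive constant factor does not affect the argument, so we ignore $\eta$.

*Step 1: the background.* Let $a_k=(k+4)^{-1-\kappa}$ and $G=\sum a_k\cos\xi_kx$. For $l\ge l_0$, with $l_0$ large, let $H_l$ be the largest power of 2 not exceeding $4^{-l}l^{2\delta}$. This sequence is strictly decreasing. Put
$$w_l=4^{-l}\lceil l^{3\kappa}\rceil,\qquad b_l=l^{-\kappa},\qquad\mu_l=b_lw_l/H_l\asymp l^{-1-3\kappa}.$$
The *centres* of level $l$ are the odd multiples of $H_l$. At each centre $c$ place the mark
$$\pm\big\{b_l\Lambda((x-c)/w_l)-\mu_l\Lambda((x-c)/H_l)\big\}.$$
It consists of a *spike* and a *base*, and has integral zero. Let $v_l$ be the sum of the marks of level $l$, and put $g=G+\sum_lv_l$.

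The bases are uniformly summable. To sum the spikes, group the levels into blocks $2^m\le l<2^{m+1}$. Let $\Sigma$ be the sum of the spikes of earlier levels in the same block, and give the spike at $c$ the sign opposite to $\Sigma(c)$. The Lipschitz constant of $\Sigma$ is at most $Cb_l/w_l$. If $\Sigma$ vanishes somewhere on the support of the spike, the new sum is at most $Cb_l$ in modulus there. Otherwise it is at most $\max(|\Sigma|,b_l)$ in modulus. By induction, all partial sums in block $m$ are $O(2^{-m\kappa})$. So the series converges uniformly and $g$ is continuous.

*Step 2: the pilot estimate.* We check (7) at every $\theta$. Here $h_k\asymp\lambda_kk^{1+\kappa}$.

If $H_l\ge h_k$, then (6) gives $|c_k(v_l)|\le C\lambda_kb_l\min(1,h_k/w_l)$. Only $O(\log k)$ levels satisfy $w_l\le h_k\le H_l$, and they have $l\asymp k$. The remaining terms decay geometrically. The total is $O(\lambda_kk^{-\kappa}\log k)$.

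If $H_l<h_k$, a mark supported inside $T$ contributes at most $C\mu_lH_l\min(1,H_l/\lambda_k)$, because its integral is zero. At most two other marks meet the interior of $T$, each contributing at most $2\mu_lH_l$. Hence $|c_k(v_l)|\le C\mu_lh_k\min(1,H_l/\lambda_k)$. The total over these levels is $O(h_kk^{-1-3\kappa}\log k)$.

Both totals are $o(\lambda_k)$. Lemmas 4 and 5 now give $\tilde\theta-\theta=O_P(J^{1+\kappa}/n)$.

*Step 3: the estimator.* Take $l=\lfloor J/2\rfloor$ and write $H,w,b$ for $H_l,w_l,b_l$. Then $\nu=nw$ is an integer, $\nu\asymp J^{3\kappa}$ and $nH\asymp J^{1+5\kappa}$. Let $c$ be the first centre of level $l$ exceeding $\tilde\theta+H$. With probability tending to 1, $c$ is one of the at most two centres in $[\theta+H/2,\theta+4H]$. We may therefore treat it as fixed. With $K_c=\#\{i:X_i\le c\}$,
$$K_c-K=n(c-\theta)+O_P(J^\delta). \tag{10}$$
So $i_0=\hat K+n(c-\tilde\theta)$ satisfies $i_0-K_c=O_P(J^{1+\kappa})$. Let $\hat\imath$ maximize the modulus of the Haar statistic
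$$\Gamma_i=\nu^{-1}\sum_{r=1}^\nu(Y_{[i+r]}-Y_{[i+\nu+r]})$$
over $|i-i_0|\le J^{1+2\kappa}$, and put
$$\hat\theta_n=c-(\hat\imath-\hat K)/n .$$
By (10), it remains to prove $\hat\imath-K_c=O_P(\nu)$. With probability tending to 1, the scan includes $K_c$ and uses only design points in $\Omega=\{x:|x-c|\le4J^{1+2\kappa}/n\}$. Note that $|\Omega|=o(H)$.

*Step 4: finding the spike.* Put $\mathcal H\varphi(x)=w^{-1}\big(\int_x^{x+w}\varphi-\int_{x+w}^{x+2w}\varphi\big)$, and let $\sigma$ be the spike at $c$. We claim that $\mathcal H(f-\sigma)(x)=o(b)$ uniformly for $[x,x+2w]\subset\Omega$.

The function $u$ is Lipschitz on $\Omega$ and contributes $O(w)$. The series $G$ contributes at most $C\sum a_k\min(w/\lambda_k,\lambda_k/w)=O(J^{-1-\kappa})$. The bases contribute at most $C\sum_j\mu_j\min(1,w/H_j)=O(J^{-3\kappa})$.

Any other centre, of level $j$, is at distance at least $\min(H_j,H)$ from $c$. Hence, for some $r_n\to\infty$, no other spike with $|j-l|\le r_n$ meets $\Omega$. The remaining spikes contribute at most
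$$\sum_{j<l-r_n}\frac{b_jw}{w_j}+\sum_{j>l+r_n}\Big(\mu_j+\frac{2b_jw_j}{w}\Big)=o(b).$$
This proves the claim.

Next, uniformly over intervals $E\subset\Omega$ of length at most $3w$,
$$\#\{i:X_i\in E\}=n|E|+o_P(\nu b),\qquad\sum_{X_i\in E}Y_i=n\int_Ef+o_P(\nu b). \tag{11}$$
Indeed, by (C) and Bernstein's inequality, a deviation of size $t\nu b$ has probability at most $2\exp(-c_t\nu b^2)$, and $\nu b^2\asymp J^\kappa$. The intervals with endpoints in $n^{-1}\mathbb Z$ are polynomially many in $J$, so a union bound handles them. The same bound, applied to $1+|Y_i|$ on cells of length $1/n$, handles the rounding of endpoints.

By (11), $X_{(i+\nu)}-X_{(i)}=w+o_P(wb)$ uniformly over the indices used. Since $f$ is bounded, (11) and the claim give
$$\Gamma_i=\mathcal H\sigma(X_{(i)})+o_P(b)$$
uniformly over the scan. Now $|\mathcal H\sigma(X_{(K_c)})|=b/2+o_P(b)$, whereas $\mathcal H\sigma(x)=0$ for $|x-c|>3w$. So $|X_{(\hat\imath)}-c|\le3w$ with probability tending to 1, and (11) gives $\hat\imath-K_c=O_P(\nu)$. □

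## 5. Hölder backgrounds

The backgrounds that reach the logarithmic rates are necessarily very rough. The next result measures this.

**Theorem 4** *Let the noise be standard normal and let $0<\alpha\le1$.*

*1) If $g$ is $\alpha$-Hölder and $r_n=o(n^{-1/(1+\alpha)})$, then all sorted estimators satisfy $\int_0^1P_\theta\{|\hat\theta_n-\theta|\le r_n\}\,d\theta\to0$.*

*2) For some $\alpha$-Hölder $g$, the rate $n^{-1/(1+\alpha)}$ is attained for every $\theta$ and every $u\in\mathcal U(\theta)$.*

**Proof** 1) Let $\theta\in[\tau,1-\tau]$, let $d>0$ be small, and put $h=\tau d^{1-\alpha}\ge2d$. The map $\psi(x)=x+d\Lambda((x-\theta)/h)$ is an increasing bijection of $[0,1]$. Let $\tilde P$ be the law of the sorted responses when the design is $\psi(X_i)$ and the jump is at $\theta+d$. Comparing first the designs and then the regression functions gives
$$\mathrm{KL}(\tilde P\|P_{\theta+d})\le-nh\log(1-d^2/h^2),\qquad\mathrm{KL}(\tilde P\|P_\theta)\le\frac n2\int(g\circ\psi-g)^2\le Cnhd^{2\alpha}.$$
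Both bounds are $O(nd^{1+\alpha})$. By Pinsker's inequality, $P_\theta$ and $P_{\theta+3jr_n}$ are at total variation distance $o(1)$ for each fixed $j$.

The events $\{|\hat\theta_n-\theta-3jr_n|\le r_n\}$, $0\le j<M$, are disjoint. Their probabilities under the respective laws $P_{\theta+3jr_n}$ therefore sum to at most $1+o(1)$, uniformly in $\theta$. Integrating shows that the upper limit of the integral is at most $1/M+2\tau$. Let $M\to\infty$ and $\tau\to0$.

2) For $\alpha=1$ use $\hat K/n$. For $\alpha<1$, the Weierstrass function $g=\sum2^{-\alpha k}\cos\xi_kx$ is $\alpha$-Hölder. Apply Lemmas 4 and 5 with $a_k=2^{-\alpha k}$, for which $\lambda_{k_1}\asymp n^{-1/(1+\alpha)}$. □

**Remark 3** The estimator of [6] is a sorted estimator. Part 1) with $g=0$ shows that Theorem 4 of [6] fails even for step functions. The argument there relies on $X_{(i)}-i/n=O_P(1/n)$ in the proof of its Lemma 2, whereas the true order for central order statistics is $n^{-1/2}$.

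## 6. Conclusions

For a uniform design and noise with a bounded density, the series $\sum D_J^{-2}$ decides which rates $D_J/n$, with $D_J\ge1$ nondecreasing, a fixed background can provide at almost every location. The threshold for $(\log n)^\delta/n$ is $\delta=1/2$. Under Gaussian noise, the best rate over $\alpha$-Hölder backgrounds is $n^{-1/(1+\alpha)}$.

The lower bounds hold even when everything except $\theta$ is known. The upper bounds are examples showing that these limits are sharp. They concern one jump over a specially constructed, known background, and they are pointwise in $\theta$. Theorem 3 removes the exceptional null set for powers of $\log n$. We do not know whether a continuous background can do so for every sequence in Theorem 2.
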